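\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\hK}{\widehat K}
\DeclareMathOperator{\rms}{rms}

\begin{document}
\title{\bf A Short Convergence Proof for Moreau Envelope\\ LQR Meta-Policy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Aravind, Toghani, and Uribe for MEMLQR, a Moreau envelope method that learns a meta-policy for the Linear Quadratic Regulator (LQR). A single linear inequality shows that each round of the method is an inexact gradient step, and the theorem follows by telescoping. This replaces the variance lemma, the mean-square drift lemma, and the computation that combines them. It also gives smaller constants under weaker step-size conditions. Separately, we close two gaps in the original argument, concerning the stability of the iterates and a dropped factor, so that the stated bound holds over its whole parameter range.
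\end{abstract}

\section{Introduction}

A controller designed from a few realizations of an uncertain plant should be cheap to adapt to the next one. For the LQR, policy gradient methods can perform this adaptation without a model~\cite{fazel}, and meta-learning supplies their starting point. In~\cite{toso}, that point is computed by Model-Agnostic Meta-Learning (MAML). Aravind, Toghani, and Uribe~\cite{atu} instead minimize an average of Moreau envelopes of LQR costs with a client-server algorithm, MEMLQR. Their main result~\cite[Theorem~14]{atu} bounds the mean squared gradient along the server iterates.

The only proof of this result that we know is the original one, which follows the analysis of personalized federated learning in~\cite{dinh}. It imports one lemma on the variance of the envelope gradients and another on the mean-square drift of the local iterates, and combines them in twelve labelled steps. Second-moment estimates of this kind are customary in federated optimization~\cite{scaffold}, where sampling noise calls for them. The analyses of Moreau envelope meta-learning in~\cite{mishchenko,toghani} have no local steps on the envelopes and do not cover the theorem.

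MEMLQR uses every client in every round, and its errors are bounded deterministically, so no second-moment recursion is needed. \emph{We bound the error of a whole round by triangle inequalities and square only once, at the end.} The tools are classical. The growth estimate is a discrete Gr\"onwall argument, of the kind used for multi-step MAML in~\cite{ji}. Comparing the gradient at a point with the gradient at its proximal point is the idea behind~\cite[Lemma~2]{dinh}. The descent inequality is the usual one for biased gradients~\cite[Lemma~2]{ajalloeian}. We prove each of these where it is used.

Our results are the following.
\begin{enumerate}
\item Lemma~\ref{lem:round} and Theorem~\ref{thm:main} form the short proof. They use no outside result, and they give the bound of~\cite{atu} on a parameter range that strictly contains the one where the original computation is valid.
\item Propositions~\ref{prop:valid} and~\ref{prop:rigid} supply two steps that the original proof lacks. With them, Corollary~\ref{cor:full} gives the bound for all stated parameters, with smoothness constants fixed before the run.
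\item An example shows that the factor dropped in~\cite{atu} is needed if heterogeneity is bounded only near the iterates.
\end{enumerate}

Section~\ref{sec:problem} recalls the algorithm and the statement to be proved. Section~\ref{sec:analysis} contains the proofs, Section~\ref{sec:example} the example, and Section~\ref{sec:conclusion} some closing comments.

\noindent\textbf{Notation:} Matrices carry the Frobenius inner product and norm. For matrices $Y_1,\dots,Y_V$, let $\rms(Y_i):=(\frac1V\sum_i\|Y_i\|^2)^{1/2}$. This is a norm on $V$-tuples, and $\rms(Y_i-Y)$ is smallest when $Y$ is the mean of the $Y_i$.

\section{Problem Formulation and Algorithm}\label{sec:problem}

We first describe the cost of one realization, and then the meta-policy problem and the guarantee stated for it.

\subsection{Preliminaries}

Consider $V$ controllable systems $x_i^{t+1}=A_ix_i^t+B_iu_i^t$ under feedback $u_i^t=-Kx_i^t$, where $K\in\mathbb R^{m\times n}$. Let $\cK_i$ be the open set of gains for which $A_i-B_iK$ has spectral radius $r<1$, and let $\cK:=\bigcap_i\cK_i$. Given $Q,R\succ0$ and $\Sigma_i:=\mathbb E[x_i^0{x_i^0}^\top]$, the LQR cost on $\cK_i$ is the rational function
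\begin{equation}\label{eq:lyap}
C_i(K)=\operatorname{tr}(X\Sigma_i),\qquad X=Q+K^\top RK+(A_i-B_iK)^\top X(A_i-B_iK).
\end{equation}
Suppose $\Sigma_i\succ0$. Expanding $X$ as a series gives $C_i(K)\ge c\max\{\|K\|^2,(1-r^2)^{-1}\}$ for some $c>0$. Hence the sublevel sets of $C_i$ are compact subsets of $\cK_i$.

\subsection{The MEMLQR Algorithm and Its Guarantee}

For $\lambda>0$ and any $K\in\mathbb R^{m\times n}$, define
\[
C_{\lambda,i}(K):=\min_{Z\in\cK_i}\Big\{C_i(Z)+\frac\lambda2\|Z-K\|^2\Big\},\qquad
C_\lambda:=\frac1V\sum_iC_{\lambda,i},\qquad C:=\frac1V\sum_iC_i .
\]
Let $\hK_i(K)$ be a minimizer, and let $C_\lambda^*:=\inf_{\cK}C_\lambda$. Wherever $C_{\lambda,i}$ is differentiable,
\begin{equation}\label{eq:grad}
\nabla C_{\lambda,i}(K)=\lambda\big(K-\hK_i(K)\big)=\nabla C_i\big(\hK_i(K)\big).
\end{equation}
The first equality holds because freezing $Z=\hK_i(K)$ gives a quadratic that touches $C_{\lambda,i}$ from above at $K$. The second is the optimality condition for $Z$.

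In round $s=0,\dots,S-1$ of MEMLQR, client $i$ starts from $K_i^{s,0}=K^s$. For $p=0,\dots,P-1$, it finds some $\bar K$ within distance $\delta$ of $\hK_i(K_i^{s,p})$ and sets
\[
K_i^{s,p+1}=K_i^{s,p}-\alpha d_i^{s,p},\qquad d_i^{s,p}:=\lambda(K_i^{s,p}-\bar K).
\]
The server then forms $K^{s+1}=(1-\beta)K^s+\frac\beta V\sum_iK_i^{s,P}$. Equivalently,
\[
K^{s+1}=K^s-\theta d^s,\qquad \theta:=\alpha\beta P,\qquad d^s:=\frac1{VP}\sum_i\sum_{p<P}d_i^{s,p}.
\]

Let $L$ and $L_C$ be smoothness constants of the costs and of their envelopes, and let $\sigma$ bound the heterogeneity; these are defined in Section~\ref{sec:analysis}. Theorem~14 of~\cite{atu} states that, for $P\ge1$ and
\begin{equation}\label{eq:params}
\lambda>2\sqrt2L,\quad S\ge16L_C^2(1+72\lambda^2)^2,\quad \alpha\le\frac1{2L_CP},\quad
\beta\ge\max\Big\{\frac12,\frac{2L_C}{\sqrt S}\Big\},\quad\theta=\frac1{\sqrt S},
\end{equation}
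the iterates satisfy
\begin{equation}\label{eq:target}
\frac1{4S}\sum_{s=0}^{S}\|\nabla C_\lambda(K^s)\|^2\le\frac{C_\lambda(K^0)-C_\lambda^*}{\sqrt S}
+\frac4S\Big(\frac{2\lambda^2\delta^2}{P}+\frac{6\lambda^2\sigma^2}{\lambda^2-8L^2}\Big)+2\lambda^2\delta^2 .
\end{equation}

\begin{remark}[Conventions]
In~\cite{atu}, $C_\lambda$ is displayed as a sum, but the proof treats it as the mean; see step~(d) there. We use the mean. Also, $Q\succeq0$ is allowed there at first, but the constant $L$ is then given in terms of $1/\sigma_{\min}(Q)$. We therefore take $Q\succ0$.
\end{remark}

\section{Convergence analysis}\label{sec:analysis}

The following three assumptions are those of~\cite{atu}. The first two are in force throughout.

\begin{assumption}[Excitation]\label{as:exc}
$\Sigma_i\succ0$ for every $i$.
\end{assumption}

\begin{assumption}[Stabilizing initial policy]\label{as:init}
$K^0\in\cK$.
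\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{as:het}
For every $K\in\cK$,
\begin{equation}\label{eq:het}
\rms\big(\nabla C_i(K)-\nabla C(K)\big)\le\sigma .
\end{equation}
\end{assumption}

An LQR cost is smooth only locally, so we must say where the given constants $L$ and $L_C$ apply. For the analysis, append one exact step $K^{S+1}:=K^S-\theta\nabla C_\lambda(K^S)$.

\begin{definition}[Valid smoothness constants]\label{def:valid}
The constants $L,L_C>0$ are \emph{valid} for a run if $K^0,\dots,K^{S+1}\in\cK$ and, for every $i$:
\begin{enumerate}
\item[(a)] $\nabla C_i$ is $L$-Lipschitz on each pair $\{K^s,\hK_i(K^s)\}$, $s<S$;
\item[(b)] $\nabla C_{\lambda,i}$ exists and is $L_C$-Lipschitz on each set $\{K_i^{s,p}:p<P\}$, $s<S$, and on each segment $[K^s,K^{s+1}]$, $s\le S$.
\end{enumerate}
\end{definition}

Apart from the appended step, these are the places where the proof in~\cite{atu} uses the two constants. The appended step serves only to bound the term $s=S$ of~\eqref{eq:target}, which that proof omits. Proposition~\ref{prop:valid} derives validity, including the stability of the iterates, from the problem data.

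\subsection{The short proof}\label{sec:short}

Set $\rho:=\alpha PL_C=\theta L_C/\beta$ and $\Omega:=2\lambda^2\delta^2+9\rho^2\sigma^2$. We need only three consequences of~\eqref{eq:params}:
\begin{equation}\label{eq:weak}
\lambda\ge\tfrac52L,\qquad\rho\le\tfrac12,\qquad\theta L_C\le1 .
\end{equation}
The next lemma says that a round is a gradient step up to a relative error and an absolute error.

\begin{lemma}[Error of one round]\label{lem:round}
Let $L,L_C$ be valid, let~\eqref{eq:weak} hold, and let~\eqref{eq:het} hold at $K^s$, where $s<S$. Then $g:=\nabla C_\lambda(K^s)$ satisfies
\[
\|d^s-g\|\le\rho\,(\|g\|+\sigma)+\tfrac43\lambda\delta .
\]
\end{lemma}

\begin{proof}
Let $g_i:=\nabla C_{\lambda,i}(K^s)$ and $G:=\rms(g_i)$. By~\eqref{eq:grad}, $\|g_i-\nabla C_i(K^s)\|\le L\|\hK_i(K^s)-K^s\|\le\frac25\|g_i\|$. Since $g$ is the mean of the $g_i$,
\begin{equation}\label{eq:G}
G-\|g\|\le\rms(g_i-g)\le\rms\big(g_i-\nabla C(K^s)\big)\le\tfrac25G+\sigma,
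\qquad\text{so}\qquad G\le\tfrac53(\|g\|+\sigma).
\end{equation}
Fix $i$ and put $w_p:=\|g_i\|+\lambda\delta+L_C\|K_i^{s,p}-K^s\|$. As $d_i^{s,p}$ is within $\lambda\delta$ of $\nabla C_{\lambda,i}(K_i^{s,p})$,
\begin{equation}\label{eq:w}
\|d_i^{s,p}-g_i\|\le w_p-\|g_i\| .
\end{equation}
In particular $\|d_i^{s,p}\|\le w_p$, so $w_{p+1}\le(1+\rho/P)w_p$. Summing the geometric series,
\[
\frac1P\sum_{p<P}w_p\le\frac{e^\rho-1}{\rho}\,w_0\le\Big(1+\frac{\rho/2}{1-\rho/3}\Big)w_0\le\big(1+\tfrac35\rho\big)(\|g_i\|+\lambda\delta).
\]
Averaging~\eqref{eq:w} over $p$ and $i$ gives $\|d^s-g\|\le\frac35\rho G+\frac43\lambda\delta$. Now apply~\eqref{eq:G}.
\end{proof}

The convergence bound follows as it does for gradient descent.

\begin{theorem}[Approximate stationarity]\label{thm:main}
Let $L,L_C$ be valid, let~\eqref{eq:weak} hold, and let~\eqref{eq:het} hold at $K^0,\dots,K^{S-1}$ with some $\sigma\ge0$. Then
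\begin{equation}\label{eq:main}
\frac1{4S}\sum_{s=0}^S\|\nabla C_\lambda(K^s)\|^2\le\frac{C_\lambda(K^0)-C_\lambda^*}{\theta S}+\frac{9L_C^2\theta^2\sigma^2}{\beta^2}+2\lambda^2\delta^2 .
\end{equation}
In particular, \eqref{eq:params} implies~\eqref{eq:target} whenever $L_C^2\le\frac83\beta^2$.
\end{theorem}

\begin{proof}
If $\nabla f$ is $L_C$-Lipschitz on $[Y,Y-td]$ and $0\le t\le1/L_C$, integration along the segment gives
\begin{equation}\label{eq:descent}
f(Y-td)\le f(Y)-t\langle\nabla f(Y),d\rangle+\tfrac t2\|d\|^2
=f(Y)+\tfrac t2\big(\|d-\nabla f(Y)\|^2-\|\nabla f(Y)\|^2\big).
\end{equation}
Since $\frac12+\frac49+\frac1{18}=1$, Lemma~\ref{lem:round} and the Cauchy--Schwarz inequality give
\[
\|d^s-g\|^2\le2\big(\tfrac12\|g\|\big)^2+\tfrac94\big(\tfrac43\lambda\delta\big)^2+18(\rho\sigma)^2=\tfrac12\|g\|^2+2\Omega .
\]
Hence, for $s<S$,
\begin{equation}\label{eq:step}
C_\lambda(K^{s+1})\le C_\lambda(K^s)-\tfrac\theta4\|\nabla C_\lambda(K^s)\|^2+\theta\Omega .
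\end{equation}
The step $s=S$ is exact, so it satisfies~\eqref{eq:step} without the last term. Sum over $s$, use $C_\lambda(K^{S+1})\ge C_\lambda^*$, and divide by $\theta S$ to get~\eqref{eq:main}. If~\eqref{eq:params} holds and $L_C^2\le\frac83\beta^2$, the middle term of~\eqref{eq:main} is at most $24\sigma^2/S$, and that of~\eqref{eq:target} is at least $24\sigma^2/S$.
\end{proof}

\begin{remark}[Comparison with the original computation]\label{rem:compare}
Just before telescoping, the proof in~\cite{atu} replaces the coefficient $8(1+2\theta L_C)L_C^2/\beta^2$ by $4$. This requires $L_C^2<\frac12\beta^2$. The proof also assumes $\lambda^2-8L^2\ge1$. Neither condition is part of~\eqref{eq:params}. If the coefficient is kept, the heterogeneity term obtained there is at least $48L_C^2\theta^2\sigma^2/\beta^2$. Thus Theorem~\ref{thm:main} already contains everything that the original computation yields.
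\end{remark}

\subsection{Two steps missing from the original proof}\label{sec:gaps}

The first step concerns validity. In~\cite[Corollary~12]{atu}, the iterates are asserted to be stabilizing with no restriction on $\delta$. This cannot hold, since a large $\delta$ allows $K^1$ to be any prescribed matrix. The region on which smoothness is measured must therefore depend on the accuracy, and we now give such a region.

We use the gradient domination of the LQR cost~\cite[Lemma~3]{fazel}: under Assumption~\ref{as:exc}, there is $\mu>0$ such that $C_i-\min C_i\le\frac\mu2\|\nabla C_i\|^2$ on $\cK_i$ for every $i$. The constant $\lambda L/(\lambda-L)$ below, and its derivation, are known for globally smooth costs~\cite{mishchenko,toghani}. It equals the constant $L/(\kappa-1)$ of~\cite[Lemma~7]{atu} for $\kappa=2-L/\lambda$.

\begin{proposition}[Valid constants from the data]\label{prop:valid}
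Fix $M>0$. Let each $\nabla C_i$ be $L$-Lipschitz on the compact set $\cS_i:=\{C_i\le3VM\}$, let~\eqref{eq:het} hold on $\bigcap_i\cS_i$, and let $L_C\ge\lambda L/(\lambda-L)$. Suppose that~\eqref{eq:weak} holds, that $\beta\ge\frac12$, and that
\begin{equation}\label{eq:M}
M>C(K^0)+2\theta\Omega+H,\qquad H:=\min\big\{\theta S\Omega,\ 3(\mu+1/\lambda)(4\Omega+\sigma^2)\big\}.
\end{equation}
Then $L,L_C$ are valid, and $K^0,\dots,K^{S+1}\in\bigcap_i\cS_i$.
\end{proposition}

\begin{proof}
The function $C_{\lambda,i}-\frac\lambda2\|\cdot\|^2$ is finite and concave. So $C_{\lambda,i}$ is continuous and $\cU_i:=\{C_{\lambda,i}<VM\}$ is open. Costs are nonnegative, so $\{C_\lambda<M\}\subseteq\bigcap_i\cU_i$.

\emph{Smoothness on $\cU_i$.} Let $Y,Y'\in\cU_i$ have proximal points $Z,Z'$, which lie in $\cS_i$. Put $\gamma:=\lambda(Y-Z)=\nabla C_i(Z)$, and define $\gamma'$ likewise. Then
\[
\|\gamma-\gamma'\|\le L\|Z-Z'\|\le L\|Y-Y'\|+\tfrac L\lambda\|\gamma-\gamma'\|,
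\]
so $\|\gamma-\gamma'\|\le L_C\|Y-Y'\|$. Also $C_{\lambda,i}(Y')\le C_{\lambda,i}(Y)+\langle\gamma,Y'-Y\rangle+\frac\lambda2\|Y'-Y\|^2$, and the same holds with the two points exchanged. Hence $\nabla C_{\lambda,i}(Y)$ exists and equals $\gamma$.

\emph{Stability on $\cU_i$.} On any initial piece of $[Z,Y]$ that lies in $\cS_i$,
\[
C_i\le C_i(Z)+(\lambda+L/2)\|Y-Z\|^2\le3C_{\lambda,i}(Y)<3VM .
\]
So the segment never meets the boundary of $\cS_i$, and $\cU_i\subseteq\cS_i$.

\emph{The run.} Suppose that $f$ is continuous and $\nabla f$ is $L_C$-Lipschitz on $\{f<c\}$. If $f(Y)$ and the right side of~\eqref{eq:descent} are both below $c$, then the whole step stays in $\{f<c\}$. Indeed, that right side is affine in $t$ and bounds $f$ up to the first exit.

We show by induction that $C_\lambda(K^s)\le C(K^0)+\theta\Omega+H$ for $s\le S$. This holds for $s=0$. If it holds for some $s<S$, then $C_{\lambda,i}(K^s)+\theta\Omega<VM$. By~\eqref{eq:descent}, the local steps raise $C_{\lambda,i}$ by at most $\alpha P\lambda^2\delta^2/2\le\theta\Omega$ in total, so they stay in $\cU_i$. The proof of Lemma~\ref{lem:round} therefore applies to round $s$. It follows that $[K^s,K^{s+1}]\subseteq\{C_\lambda<M\}$ and that~\eqref{eq:step} holds.

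Summing~\eqref{eq:step} over the rounds so far gives $C_\lambda(K^{s+1})\le C(K^0)+\theta S\Omega$. Moreover, round $s$ raises $C_\lambda$ by at most $\theta\Omega$, and raises it only if $\|g\|^2<4\Omega$. In that case, gradient domination at the proximal points and~\eqref{eq:G} give
\[
C_\lambda(K^s)\le C(K^0)+\tfrac12(\mu+1/\lambda)G^2\le C(K^0)+3(\mu+1/\lambda)(4\Omega+\sigma^2).
\]
This completes the induction. The appended exact step also stays in $\{C_\lambda<M\}$.
\end{proof}

\begin{remark}[Arbitrary families of systems]\label{rem:general}
Take $M=C(K^0)+1$, so that $L$ and $\sigma$ are finite by compactness. Fix $\lambda$ and $L_C$ as above, and let $\theta=1/\sqrt S$, $\beta\ge\frac12$, and $\lambda^2\delta^2\le1/(8\sqrt S)$. Then~\eqref{eq:weak} and~\eqref{eq:M} hold for large $S$. So Theorem~\ref{thm:main} gives the rate $O(1/\sqrt S)$ without Assumption~\ref{as:het}.
\end{remark}

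The second step concerns the range $L_C^2>\frac83\beta^2$. There, \eqref{eq:target} does not follow from heterogeneity bounds near the iterates, as Section~\ref{sec:example} shows. It holds because Assumption~\ref{as:het} is uniform over $\cK$. This is far more restrictive than the policy-dependent bounds in~\cite{toso,stamouli}.

We use Heymann's lemma~\cite{heymann}: if $(A,B)$ is controllable and $Bu\ne0$, then $(A-BK,Bu)$ is controllable for some $K$.

\begin{proposition}[Uniformly bounded heterogeneity vanishes]\label{prop:rigid}
Under Assumption~\ref{as:het}, $\nabla C_1=\dots=\nabla C_V$ on $\cK$.
\end{proposition}

\begin{proof}
Each difference $h=C_i-C_j$ has bounded gradient on $\cK$, so it is bounded on every curve of finite length in $\cK$. By Heymann's lemma, the controllability determinant of each pair $(A_i-B_iK_0,B_iu)$ is a nonzero polynomial in $(K_0,u)$. So all these pairs are controllable for a dense set of $(K_0,u)\in\cK\times\mathbb R^m$. Fix such a point, and let $\cE:=\{K_0+uk^\top:k\in\mathbb R^n\}$. We show that $h$ is constant on $\cE\cap\cK$. This gives $u^\top\nabla h(K_0)=0$, and the claim follows by density.

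\emph{Coordinates.} For system $i$, put $F:=A_i-B_iK_0$, $\chi(z):=\det(zI-F)$, and $v(z):=\operatorname{adj}(zI-F)B_iu$. On $\cE$, the closed-loop characteristic polynomial is $\chi+k^\top v$. By controllability, the $n$ coefficient vectors of $v$ form a basis. So the lower coefficients of $\chi+k^\top v$ are affine coordinates on $\cE$. Polynomials in $k$ are therefore the symmetric polynomials in the closed-loop eigenvalues $\zeta_1,\dots,\zeta_n$, and total degree in $k$ equals degree in $\zeta_1$.

Scaling all eigenvalues to zero and back joins $K_0$ to any point of $\cE\cap\cK_i$ by a path of finite length in $\cE\cap\cK_i$. At a first exit of this path from $\cK$, some $C_j$ would blow up while $C_i$ and $C_i-C_j$ stay bounded. Hence $\cE\cap\cK_i\subseteq\cK$.

\emph{Growth at infinity.} Cramer's rule in~\eqref{eq:lyap} gives $C_i=N_i/D_i$ on $\cE$, where $N_i$ is a polynomial and $D_i=\prod_{a,b}(1-\zeta_a\zeta_b)$. The vector $v(\zeta_a)$ is a closed-loop eigenvector, and $Kv(\zeta_a)=K_0v(\zeta_a)-u\chi(\zeta_a)$. So, wherever $D_i\ne0$, the solution of~\eqref{eq:lyap} satisfies
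\[
v(\zeta_a)^\top Xv(\zeta_b)=\frac{\Phi(\zeta_a,\zeta_b)}{1-\zeta_a\zeta_b}
\]
for a fixed polynomial $\Phi$ of degree at most $n$ in each variable. Fix any distinct $\zeta_2,\dots,\zeta_n\in(0,1)$ and let $\zeta_1\to\infty$. The vectors $v(\zeta_1)/\zeta_1^{n-1},v(\zeta_2),\dots,v(\zeta_n)$ converge to a basis, by the Vandermonde determinant, and their pairings under $X$ stay bounded. Thus $X$ stays bounded, and $\deg N_i\le\deg D_i$.

\emph{Poles.} Write $h=N/D$ on $\cE$ in lowest terms. Then $\deg N\le\deg D$, so it remains to show that $D$ is constant. Otherwise $D$ shares a factor with $D_i$ or $D_j$, say $D_i$. In the eigenvalues of system $i$, $D$ is then divisible by some $\pi\in\{1-\zeta_1,\ 1+\zeta_1,\ 1-\zeta_1\zeta_2\}$. Accordingly, take $\zeta_1=1$, or $\zeta_1=-1$, or $\zeta_1=\bar\zeta_2$ anywhere on the unit circle. Take the other eigenvalues anywhere in $(-1,1)$.

The gains with eigenvalues $t\zeta$, $0\le t<1$, form a curve of finite length in $\cK$. So $N=hD$ vanishes at its endpoint. These endpoints are Zariski dense in $\{\pi=0\}$, and therefore $\pi$ divides $N$. By symmetry, the product of the distinct permutations of $\pi$ divides both $N$ and $D$. This product is a nonconstant polynomial in $k$, which is a contradiction.
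\end{proof}

We can now state the theorem of~\cite{atu} on its whole parameter range.

\begin{corollary}[The bound for all stated parameters]\label{cor:full}
Let Assumptions~\ref{as:exc}, \ref{as:init}, and~\ref{as:het} hold. Every run that satisfies~\eqref{eq:params} with valid $L,L_C$ satisfies~\eqref{eq:target}. Moreover, for every $\varepsilon\ge0$ there is an $L$, depending only on the problem data, $K^0$, and $\varepsilon$, such that $L$ and any $L_C\ge\lambda L/(\lambda-L)$ are valid for all runs with~\eqref{eq:params} and $\lambda\delta\le\varepsilon$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:rigid}, Theorem~\ref{thm:main} applies with $0$ in place of $\sigma$, and this gives~\eqref{eq:target}. For the second claim, apply Proposition~\ref{prop:valid} with $\sigma=0$, $M=C(K^0)+(24\mu+28)\varepsilon^2+1$, and a Lipschitz constant $L\ge1$. Then $\lambda\ge1$, $\theta\le1$, and $\Omega\le2\varepsilon^2$, so~\eqref{eq:M} holds.
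\end{proof}

\section{A scalar example}\label{sec:example}

We show that~\eqref{eq:target} can fail if~\eqref{eq:het} is required only on a neighbourhood of the run. The cause is the familiar first-order bias of local steps; see, for example,~\cite{mangold}.

Take $V=2$, $B_i=Q=R=1$, $(A_1,\Sigma_1)=(\frac12,\frac9{16})$, and $(A_2,\Sigma_2)=(-\frac13,\frac{32}{27})$. Then $C_i(K)=\Sigma_i(1+K^2)/(1-(A_i-K)^2)$. Partial fractions show that $C_i''>0$ on $\cK_i$, and
\[
C_1'(0)=-1,\qquad C_2'(0)=1,\qquad C_1''(0)=\tfrac{37}6,\qquad C_2''(0)=\tfrac{43}6 .
\]
Fix $L$ and $\sigma$ on $[-\frac14,\frac14]\subset\cK$, and let $L_C=\lambda L/(\lambda-L)$. The envelopes are smooth, have positive second derivatives, and converge to the $C_i$ in $C^2$ near $0$ as $\lambda\to\infty$. So we can fix a large $\lambda$ for which the minimizer $K^*$ of $C_\lambda$ and its proximal points are near $0$, and $\psi:=\frac12\sum_iC_{\lambda,i}'C_{\lambda,i}''$ is near $\frac12$ at $K^*$.

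Run MEMLQR from $K^0=K^*$ with $\delta=0$, $P=2$, $\beta=1$, and $\theta=1/\sqrt S$. Then~\eqref{eq:params} holds for large $S$. Let $y_s:=C_\lambda'(K^s)$. Near $K^*$, Taylor's theorem gives $d^s=y_s-\frac\theta4\psi(K^s)+O(\theta^2)$. By the mean value theorem,
\[
y_{s+1}=(1-\theta c_s)y_s+\theta c_s\big(\tfrac\theta4\psi(K^s)+O(\theta^2)\big),\qquad y_0=0,
\]
where $c_s$ lies in a fixed interval $[c,c']\subset(0,\infty)$. By induction, $y_s=O(\theta)$ and $K^s=K^*+O(\theta)$, so the constants are valid. The recursion then gives $y_s=\frac\theta4\psi(K^*)+O(\theta e^{-c\theta s}+\theta^2)$. Hence $\sum_{s\le S}y_s^2\to\psi(K^*)^2/16$ as $S\to\infty$, and~\eqref{eq:target} would force
\[
\frac{\psi(K^*)^2}{16}\le\frac{96\lambda^2\sigma^2}{\lambda^2-8L^2}.
\]
Now multiply $\Sigma_1$, $\Sigma_2$, and $\lambda$ by $t$. The costs, the envelopes, $L$, $L_C$, and $\sigma$ are all multiplied by $t$. The left side grows as $t^4$ and the right side as $t^2$, so the inequality fails for large $t$.

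\section{Conclusion}\label{sec:conclusion}

A round of MEMLQR is a gradient step on $C_\lambda$ with error at most $\rho(\|\nabla C_\lambda\|+\sigma)+\frac43\lambda\delta$. This inequality and a telescoping sum replace the original convergence computation and the two lemmas it imports. The remaining arguments repair gaps in that proof and give the stated bound in full. They also show that the uniform heterogeneity assumption admits only systems with identical cost gradients. For systems that differ, the appropriate guarantee is~\eqref{eq:main}, with the constants of Remark~\ref{rem:general}.

\end{document}
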